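\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}[1]{\mathbf{P}\{#1\}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\title{The Hamming distance between high-dimensional Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, within a universal constant factor, the expected number of coordinates that must be changed to turn a standard Gaussian vector into a prescribed, possibly singular, Gaussian vector. The answer is read off from the marginals and the pivots of one Cholesky factorization. For two arbitrary Gaussians, a constant-factor approximation is NP-hard.
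\end{abstract}

\section{Introduction}

For $\mu\in\R^d$ and a positive semi-definite matrix $\Sigma$, the Gaussian distribution $\N(\mu,\Sigma)$ is the law of $\mu+\Sigma^{1/2}g$, where $g$ has independent standard normal coordinates. A \emph{coupling} of distributions $P$ and $Q$ is a pair $(X,Y)$ with $X\sim P$ and $Y\sim Q$, and the total variation distance $\TV(P,Q)$ is the least value of $\p{X\neq Y}$ over all couplings. Devroye, Mehrabian and Reddad~\cite{DMR} showed that, for positive definite $\Sigma_1$ and $\Sigma_2$,
\begin{equation}\label{dmr}
\TV(\N(0,\Sigma_1),\N(0,\Sigma_2))\asymp\min\left\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\right\},
\end{equation}
where $\asymp$ means equality up to universal constant factors. Arbas, Ashtiani and Liaw~\cite{AAL} extended this to different means.

Formula~\eqref{dmr} says how often two Gaussian vectors must differ. We ask in how many coordinates, and in which ones, they must differ. Call $p\in[0,\infty)^d$ \emph{feasible} for $(P,Q)$ if some coupling has $\p{X_i\neq Y_i}\leq p_i$ for every $i$, and put
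\[
D_q(P,Q)\coloneqq\min\{\|p\|_q: p\text{ is feasible for }(P,Q)\}.
\]
Thus $D_1(P,Q)$ is the least expected Hamming distance between $X$ and $Y$, which is Ornstein's $\bar d$-distance~\cite{Ornstein} before normalization. It keeps growing after the total variation distance has saturated. It is not invariant under rotations, so the covariance matrices cannot be diagonalized.

This note gives explicit lower and upper bounds for $D_1$, matching up to a universal constant, when one Gaussian has independent coordinates and the other is arbitrary. It also treats pairs of well-conditioned Gaussians, and shows that no efficiently computable formula covers all pairs unless $\mathrm{P}=\mathrm{NP}$. One intermediate case is not settled here.

\smallskip
\noindent\textbf{Open Problem.} Determine $D_1$ within a constant factor for two centered Gaussians with unit variances whose covariance matrices have no eigenvalue below $1/2$.
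\smallskip

The main case is $P=\N(0,I)$ and $Q=\N(0,R)$, where $R$ is a \emph{correlation matrix}, that is, a positive semi-definite matrix with unit diagonal. Here the marginals agree, and coordinates are changed only to create dependence. Let
\[
\Gamma\coloneqq(I+R)/2,
\]
and write $\Gamma_S$ for the principal submatrix indexed by $S\subseteq[d]\coloneqq\{1,\dots,d\}$. Start with $S_1=[d]$. For $k=1,\dots,d$, let $\alpha_k$ be the largest diagonal entry of $(\Gamma_{S_k})^{-1}$, let $i_k\in S_k$ be any index attaining it, and put $S_{k+1}=S_k\setminus\{i_k\}$. The numbers $\alpha_k\in[1,2]$ are the pivots in the Cholesky factorization of $\Gamma^{-1}$ with complete pivoting, so they can be found in $O(d^3)$ arithmetic operations.

\begin{theorem}[Hamming distance to a Gaussian with unit variances]\label{thm:main}
Let $R$ be any $d\times d$ correlation matrix, and let $\rho_k\coloneqq\sqrt{\log\alpha_k}$. For every $q\in[1,2]$,
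\[
\frac{\|\rho\|_q}{20000}\leq D_q(\N(0,I),\N(0,R))\leq40\,\|\rho\|_q.
\]
In particular, $D_1(\N(0,I),\N(0,R))\asymp\sum_{k=1}^d\sqrt{\log\alpha_k}$.
\end{theorem}

The numerical constants, here and below, are crude. The closest earlier result we know is Marton's inequality (\cite{Marton}; see \cite[Chapter~8]{BLM}): if $P$ is a product distribution, then
\[
D_1(P,Q)/\sqrt d\leq D_2(P,Q)\leq\sqrt{\KL(Q\parallel P)/2},
\]
where $\KL$ is the Kullback--Leibler divergence. It gives the upper bound of Theorem~\ref{thm:main} for $q=2$ when the eigenvalues of $R$ are bounded away from zero. It is void for singular $R$, and it can overestimate $D_1$ by a factor of order $\sqrt d$. Liu, Park, Rekatsinas and Tzamos~\cite{LPRT} showed that $D_1$ and $D_\infty$ measure the power of an adversary who corrupts single entries of a data set. Their Gaussian bounds concern a shift of the mean with the covariance fixed.

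For $q=2$ the answer is a Frobenius norm. Indeed $\|\rho\|_2^2=-\log\det\Gamma$, so Proposition~\ref{prop:compare} below gives
\[
D_2(\N(0,I),\N(0,R))\asymp\|R^{1/2}-I\|_F.
\]
Together with~\eqref{dmr}, this shows $\TV\asymp\min\{1,D_2\}$ for these pairs. So $D_2$ continues~\eqref{dmr} past its truncation at $1$.

For $q=1$ the spectrum of $R$ does not determine the answer. Let $d$ be even and $0<\varepsilon\leq1$. If the only nonzero correlations are $R_{1j}=\varepsilon/\sqrt{d-1}$ for $j>1$, then $D_1\asymp\varepsilon$. If they are $R_{ij}=2\varepsilon/d$ for $i\leq d/2<j$, then $D_1\asymp\varepsilon\sqrt d$. These two matrices have the same eigenvalues, and hence give the same total variation distance. As another example, let all correlations equal $\varepsilon\in[-1/(d-1),1]$. When $m$ indices remain, the pivot $\alpha$ satisfies $1-1/\alpha=(m-1)\varepsilon^2/(4+2(m-2)\varepsilon)$, and therefore $D_1\asymp d\min\{|\varepsilon|\sqrt d,\sqrt{|\varepsilon|}\}$.

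Theorem~\ref{thm:main} will be deduced from a description of all feasible vectors. Define
\[
\Phi(S)\coloneqq-\log\det\Gamma_S,\qquad\Phi(\emptyset)\coloneqq0.
\]

\begin{theorem}[Feasible disagreement probabilities]\label{thm:feasible}
Let $R$ be any $d\times d$ correlation matrix. Call $p\in[0,\infty)^d$ \emph{admissible} if
\[
\sum_{i\in S}p_i^2\geq\Phi(S)\qquad\forall S\subseteq[d].
\]
If $p$ is feasible for $(\N(0,I),\N(0,R))$, then $10^4p$ is admissible. If $p$ is admissible, then $40p$ is feasible.
\end{theorem}

Since the constants are free of the dimension, we can pass to infinite sequences. Integrals over the circle are taken with respect to the uniform probability measure.

\begin{theorem}[Ornstein distance from white noise]\label{thm:stationary}
Consider a centered stationary Gaussian sequence with spectral density $f$, where $\int f=1$. Let $R_n$ be the covariance matrix of $n$ consecutive terms, and let $\bar d\coloneqq\lim_n D_1(\N(0,I),\N(0,R_n))/n$. Then
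\[
\frac{\|\sqrt f-1\|_{L^2}}{40000}\leq\bar d\leq40\,\|\sqrt f-1\|_{L^2}.
\]
\end{theorem}

Gray, Neuhoff and Shields~\cite{GNS} found this expression for the mean-square analogue of $\bar d$, where every term may be changed slightly. As an example of Theorem~\ref{thm:stationary}, let $f$ vanish on a set of frequencies of measure $\theta$ and be constant elsewhere. To turn white noise into this sequence, it is necessary and sufficient to alter a fraction of order $\sqrt\theta$ of the terms.

The last theorem allows general means and variances, and dependence in both vectors.

\begin{theorem}[Hamming distance between general Gaussians]\label{thm:general}
Let $q\in[1,2]$.
\begin{enumerate}[(i)]
\item Let $P$ be a product distribution and $Q$ any Gaussian on $\R^d$. Let $t_i$ be the total variation distance between their $i$th marginals, and let $R$ be the correlation matrix of the nonconstant coordinates of $Q$. With $\Delta\coloneqq\|t\|_q+D_q(\N(0,I),\N(0,R))$, we have $\Delta/3\leq D_q(P,Q)\leq\Delta$.
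\item Let $\kappa$ be a positive integer, $I/\kappa\preceq\Sigma_1\preceq I$ and $\Sigma_2\succeq I/\kappa$. With $\Delta\coloneqq D_q(\N(0,I),\N(0,I+\Sigma_2-\Sigma_1))$, we have $\Delta\leq D_q(\N(0,\Sigma_1),\N(0,\Sigma_2))\leq\kappa\Delta$.
\item Given rational positive semi-definite $\Sigma_1$ and $\Sigma_2$, it is NP-hard to approximate $D_1(\N(0,\Sigma_1),\N(0,\Sigma_2))$ within any constant factor.
\end{enumerate}
\end{theorem}

For $P=\N(0,I)$ and $Q=\N(\mu,\Sigma)$, \cite[Theorem~1.3]{DMR} gives $t_i\asymp\min\{1,|\mu_i|+|\Sigma_{ii}-1|\}$. So part (i) and Theorem~\ref{thm:main} give an explicit formula for every $\mu$ and $\Sigma$.

Section~\ref{sec:prelim} collects the tools. Theorem~\ref{thm:feasible}, which contains most of the work, is proved in Section~\ref{sec:feasible}. Theorems~\ref{thm:main}, \ref{thm:stationary} and~\ref{thm:general} follow in Sections~\ref{sec:main}, \ref{sec:stationary} and~\ref{sec:general}.

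\section{Preliminaries}\label{sec:prelim}

\paragraph{Matrix estimates.}
We write $|x|$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm, and $A\preceq B$ if $B-A$ is positive semi-definite. By~\cite{DL}, the least value of $\E|X-Y|^2$ over couplings of $\N(0,I)$ and $\N(0,R)$ is $\|R^{1/2}-I\|_F^2$, attained by $Y=R^{1/2}X$.

\begin{proposition}\label{prop:compare}
Let $R$ be a correlation matrix and $J\coloneqq\tr\big((\Gamma-I)^2(\Gamma+I)^{-1}\big)$. Then
\[
2\KL(\N(0,\Gamma)\parallel\N(0,I))=\Phi([d])\leq\tfrac32J\leq\|R^{1/2}-I\|_F^2\leq12\,\Phi([d]).
\]
\end{proposition}

\begin{proof}
Let $\lambda$ run over the eigenvalues of $R$, and put $s=(1+\lambda)/2\geq1/2$. Since $\tr\Gamma=d$, we have $\Phi([d])=\sum(s-1-\log s)$, which is twice the divergence. It remains to check that
\[
s-1-\log s\leq\frac{3(s-1)^2}{2(s+1)}\leq(\sqrt\lambda-1)^2\leq12(s-1-\log s).
\]
For the first inequality, use $\log s\geq2(s-1)/(s+1)$ if $s\geq1$, and $\log s\geq(s-1/s)/2$ if $1/2\leq s\leq1$. The second follows from $3(\sqrt\lambda+1)^2\leq4(\lambda+3)$. For the third, $\sqrt s\leq(1+\sqrt\lambda)/\sqrt2$ gives
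\[
|\sqrt\lambda-1|=2|\sqrt s-1|\frac{\sqrt s+1}{\sqrt\lambda+1}\leq(2+\sqrt2)|\sqrt s-1|,
\]
and $\log s\leq2(\sqrt s-1)$ gives $(\sqrt s-1)^2\leq s-1-\log s$.
\end{proof}

Principal submatrices of $R$ are correlation matrices, so the proposition also compares $\Phi(S)$ with $\|R_S^{1/2}-I\|_F^2$.

\paragraph{Properties of feasible vectors.}
The feasible set is convex, because couplings can be mixed. It is closed, because the couplings form a weakly compact set and the sets $\{x_i\neq y_i\}$ are open. Feasibility is preserved if we add the same independent random vector to $X$ and $Y$, apply the same coordinatewise map to both, or restrict to a subset of the coordinates. If $p$ is feasible for $(P,Q)$ and $p'$ for $(Q,Q')$, then gluing the two couplings shows that $p+p'$ is feasible for $(P,Q')$. In particular, $D_q$ satisfies the triangle inequality.

\paragraph{An upper bound using Marton's coupling.}
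For $Y\sim\N(0,R)$, let $r_i(S)$ be the multiple correlation of $Y_i$ with $Y_S$, that is, $r_i(S)^2\coloneqq\Var\E[Y_i\mid Y_S]$. The construction in the next proof is from~\cite{Marton}.

\begin{proposition}\label{prop:marton}
Order $[d]$ in any way, and let $S(i)$ be the set of indices preceding $i$. Then $(2r_i(S(i)))_{i\in[d]}$ is feasible for $(\N(0,I),\N(0,R))$.
\end{proposition}

\begin{proof}
Generate the pairs $(X_i,Y_i)$ in this order. Put $r=r_i(S(i))$ and $m=\E[Y_i\mid Y_{S(i)}]$. Given the earlier pairs, draw $(X_i,Y_i)$ from a maximal coupling of $\N(0,1)$ and $\N(m,1-r^2)$. Then $X$ and $Y$ have the required laws. By \cite[Theorem~1.3]{DMR}, the conditional probability that $X_i\neq Y_i$ is at most $3r^2/2+|m|/2$; for $r=1$ this is trivial. Finally, $\E|m|\leq r\leq1$.
\end{proof}

\paragraph{Tools from optimal transport.}
We need three standard facts.

\emph{Kantorovich duality}~\cite[Theorem~5.10]{Villani}. Given two distributions on a compact set $K\subset\R^d$ and a continuous function $c$, some coupling $(Z,Z')$ minimizes $\E c(Z-Z')$. Moreover, there are continuous functions $\psi$ and $\varphi(z)=\min_{z'\in K}\{c(z-z')-\psi(z')\}$ such that $\varphi(Z)+\psi(Z')=c(Z-Z')$ almost surely.

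\emph{Alexandrov's theorem}~\cite[Theorem~14.25]{Villani}. Suppose $\varphi(z)-L|z|^2$ is concave for some $L$. At almost every point, $\varphi$ has a second-order Taylor expansion with a symmetric Hessian, and this Hessian is the derivative of $\nabla\varphi$ relative to the set where $\nabla\varphi$ exists.

\emph{The area formula}~\cite[3.1.8 and 3.2.5]{Federer}. Let $G$ be a Borel set of full measure in an open subset of $\R^d$, and let $F\colon G\to\R^d$ be differentiable relative to $G$, with derivative $F'$. For Borel $B\subseteq G$ and $g\geq0$, we have $\int_{F(B)}g\leq\int_Bg(F)\,|\det F'|$, with equality if $F$ is injective.

\section{The feasible vectors: proof of Theorem~\ref{thm:feasible}}\label{sec:feasible}

The proof uses four lemmas, two for each direction.

For the lower bound we will compare second moments. Done directly, this loses a logarithmic factor, because a coupling could achieve much through rare changes placed in the tails. We therefore first replace the given coupling by one that is still cheap and also has small $\E|X-Y|^2$. Define
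\[
h(x)\coloneqq\int_0^xe^{-t^2/4}\,dt,
\]
a diffeomorphism from $\R$ onto $(-\sqrt\pi,\sqrt\pi)$. It acts on vectors coordinatewise.

\begin{lemma}\label{lem:h}
For all $x,y\in\R$,
\begin{align}
|x-y|&\leq|h(x)-h(y)|\,e^{(x^2+y^2)/8},\label{h1}\\
\frac{y^2-x^2}{4}-\frac x2\cdot\frac{h(y)-h(x)}{h'(x)}&\geq\frac3{16}(x-y)^2.\label{h2}
\end{align}
\end{lemma}

\begin{proof}
The average of $t^2$ between $x$ and $y$ is at most $(x^2+y^2)/2$, so \eqref{h1} follows from Jensen's inequality. For~\eqref{h2}, we may assume $x\geq0$ by symmetry. Write
\[
\ell\coloneqq\frac{h(y)-h(x)}{h'(x)}=\int_x^ye^{(x^2-t^2)/4}\,dt.
\]
The integrand is at most $1$ on $[x,\infty)$ and at least $1$ on $[-x,x]$. If $y\geq-x$, then $\ell\leq y-x$, and the left side of~\eqref{h2} is at least $(x-y)^2/4$. If $y<-x$, then $\ell\leq-2x$, and the left side is at least
\[
\frac{y^2+3x^2}4=\frac{3(x-y)^2+(y+3x)^2}{16}.\qedhere
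\]
\end{proof}

The entropy estimate inside the next proof is known. It is the extension to general convex costs, found in Cordero-Erausquin, Gangbo and Houdr\'e~\cite{CGH}, of McCann's displacement convexity~\cite{McCann} and Talagrand's inequality~\cite{Talagrand}; see also \cite[Section~6.2]{AGS}. We include its proof in our setting. What matters for us is that the quadratic bound does not depend on the cost being minimized.

\begin{lemma}\label{lem:transport}
Let $Q$ be a nonsingular Gaussian and let $p$ be feasible for $(\N(0,I),Q)$. For all $a\in[0,\infty)^d$ and $\varepsilon>0$, there is a coupling $(X,Y)$ of $\N(0,I)$ and $Q$ such that
\[
\sum_ia_i\E|h(X_i)-h(Y_i)|\leq2\sqrt\pi\sum_ia_ip_i+\varepsilon
\quad\text{and}\quad
\E|X-Y|^2\leq\frac{16}3\KL(Q\parallel\N(0,I)).
\]
\end{lemma}

\begin{proof}
Let $f$ and $g$ be the densities of the images of $\N(0,I)$ and $Q$ under $h$. Both are positive on $\Omega\coloneqq(-\sqrt\pi,\sqrt\pi)^d$, and $f=(2\pi)^{-d/2}e^{-V}$, where $V(h(x))=|x|^2/4$. Summing~\eqref{h2} over the coordinates gives, for $z=h(x)$ and $z'=h(y)$,
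\begin{equation}\label{bregman}
V(z')-V(z)-\nabla V(z)\tp(z'-z)\geq\tfrac3{16}|x-y|^2.
\end{equation}
In particular, $V$ is convex.

Let $c(v)\coloneqq\sum_i(a_i+\eta)\sqrt{v_i^2+\eta^2}$, with $\eta>0$ so small that $c(v)$ is within $\varepsilon/2$ of $\sum_ia_i|v_i|$ on $\Omega-\Omega$. This function is smooth, with positive definite Hessian. Let $(Z,Z')$ be a coupling of $f$ and $g$ minimizing $\E c(Z-Z')$, and put $X=h^{-1}(Z)$ and $Y=h^{-1}(Z')$. The image under $h$ of a coupling that witnesses $p$ is a competitor, and the range of $h$ has length $2\sqrt\pi$. This proves the first inequality.

For the second, take $\varphi$ and $\psi$ from Kantorovich duality on $\overline\Omega$. The Hessian of $c$ is bounded, so $\varphi(z)-L|z|^2$ is concave for large $L$. If $\varphi$ is differentiable at $z\in\Omega$, then every $z'$ attaining the minimum that defines $\varphi(z)$ satisfies $\nabla c(z-z')=\nabla\varphi(z)$. Since $\nabla c$ is a diffeomorphism onto its image, this $z'$ is unique and equals
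\[
F(z)\coloneqq z-(\nabla c)^{-1}(\nabla\varphi(z)).
\]
Hence $Z'=F(Z)$ almost surely. Let $G\subseteq\Omega$ be a Borel set of full measure on which Alexandrov's theorem applies and $F(z)\in\Omega$.

Fix $z\in G$ and put $A=\nabla^2c(z-F(z))$. The function $c(\,\cdot-F(z))-\varphi$ is minimal at $z$, so $A-\nabla^2\varphi(z)\succeq0$. Thus $F'(z)=A^{-1}(A-\nabla^2\varphi(z))$ is the product of a positive definite and a positive semi-definite matrix, and its eigenvalues are real and nonnegative. Also, for Borel $B\subseteq G$,
\[
\int_Bf\leq\p{Z'\in F(B)}=\int_{F(B)}g\leq\int_Bg(F)\det F',
\]
so $\det F'\geq f/g(F)$ almost everywhere. For $0<t<1$, put $F_t(z)=(1-t)z+tF(z)\in\Omega$. Applying $1-t+t\lambda\geq\lambda^t$ to each eigenvalue of $F'$, we obtain
\begin{equation}\label{jacobian}
\det F_t'\geq(\det F')^t\geq(f/g(F))^t\qquad\text{almost everywhere.}
\end{equation}

We claim that $F_t$ is injective on $G$. Suppose $F_t(z_1)=F_t(z_2)$ and put $v_j=z_j-F(z_j)$, so that $z_1-z_2=t(v_1-v_2)$. We have $\varphi(z)+\psi(z')\leq c(z-z')$, with equality at $(z_j,F(z_j))$. Therefore
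\[
c(v_1)+c(v_2)\leq c(z_1-F(z_2))+c(z_2-F(z_1))=c(tv_1+(1-t)v_2)+c((1-t)v_1+tv_2).
\]
Strict convexity forces $v_1=v_2$, and so $z_1=z_2$.

The area formula and~\eqref{jacobian} now give
\[
1\geq\int_Gf(F_t)\det F_t'\geq\E\left[\frac{f(F_t(Z))}{f(Z)}\left(\frac{f(Z)}{g(Z')}\right)^t\right].
\]
Take logarithms and apply Jensen's inequality. All terms are integrable, since $0\leq V(F_t(Z))\leq V(Z)+V(Z')$, and we get
\[
\E\,\frac{(1-t)V(Z)+tV(Z')-V(F_t(Z))}t\leq\E\log\frac{g(Z')}{f(Z')}=\KL(Q\parallel\N(0,I)).
\]
The integrand on the left is nonnegative, and as $t\to0$ it tends to $V(Z')-V(Z)-\nabla V(Z)\tp(Z'-Z)$. Fatou's lemma and~\eqref{bregman} give the second inequality.
\end{proof}

For the upper bound we need good orders in Proposition~\ref{prop:marton}. The divergence may be infinite, so a dimension count takes the place of its chain rule.

\begin{lemma}\label{lem:dimension}
If $S\subseteq U\subseteq[d]$, then $\sum_{i\in U\setminus S}r_i(S)^2\leq24\,\Phi(U)$.
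\end{lemma}

\begin{proof}
Let $X=(X_i)_{i\in U}$ be standard Gaussian, $Y=R_U^{1/2}X$, and $w_i=\|X_i-Y_i\|_{L^2}$. By Proposition~\ref{prop:compare}, $\sum_{i\in U}w_i^2\leq12\,\Phi(U)$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of $\{Y_j:j\in S\}$. The $X_i$ are orthonormal and $\Pi$ has rank at most $|S|$, so $\sum_{i\in U}\|\Pi X_i\|_{L^2}^2\leq|S|$. For $j\in S$, the variable $X_j$ is within $w_j$ of this span, so $\|\Pi X_j\|_{L^2}^2\geq1-w_j^2$. Subtracting,
\[
\sum_{i\in U\setminus S}\|\Pi X_i\|_{L^2}^2\leq\sum_{j\in S}w_j^2.
\]
To finish, sum the inequality $r_i(S)^2=\|\Pi Y_i\|_{L^2}^2\leq2\|\Pi X_i\|_{L^2}^2+2w_i^2$ over $i\in U\setminus S$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $a,p\in(0,\infty)^d$, with $p$ admissible. Some ordering of $[d]$ satisfies $\sum_ia_ir_i(S(i))\leq20\sum_ia_ip_i$.
\end{lemma}

\begin{proof}
For $k\in\mathbb Z$, define
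\[
B_k=\{i:2^k\leq p_i/a_i<2^{k+1}\},\qquad U_k=\bigcup_{l\leq k}B_l,\qquad c_k=\sum_{i\in B_k}a_ip_i.
\]
Write $A(T)=\sum_{i\in T}a_i^2$ and $\omega_k=24\,\Phi(U_k)$. The definition of $B_k$ and admissibility give
\[
A(B_k)\leq2^{-k}c_k,\qquad\omega_k\leq24\sum_{i\in U_k}p_i^2\leq48\sum_{l\leq k}2^lc_l.
\]
List the classes $B_k$ in increasing order of $k$, and order each class as follows. Let $T\neq\emptyset$ be the part of $B_k$ not yet listed, so that $S=U_k\setminus T$ is the set already listed. By Lemma~\ref{lem:dimension}, some $i\in T$ has $r_i(S)^2\leq\omega_ka_i^2/A(T)$. List this $i$ next. Then
\[
a_ir_i(S(i))\leq\sqrt{\omega_k}\,\frac{a_i^2}{\sqrt{A(T)}}\leq2\sqrt{\omega_k}\left(\sqrt{A(T)}-\sqrt{A(T\setminus\{i\})}\right).
\]
These bounds telescope within each class. By the Cauchy--Schwarz inequality,
\[
\sum_ia_ir_i(S(i))\leq2\sum_k\sqrt{\omega_kA(B_k)}\leq2\sqrt{48}\sum_k\Big(c_k\sum_{l\leq k}2^{l-k}c_l\Big)^{1/2}\leq2\sqrt{96}\sum_kc_k,
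\]
and $2\sqrt{96}<20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
Let $p$ be feasible. We show that $\Phi([d])\leq10^8|p|^2$. The same argument, restricted to the coordinates in $S$, then gives the inequality for every $S$.

Adding an independent standard Gaussian to both vectors and dividing by $\sqrt2$ shows that $p$ is feasible for $(\N(0,I),\N(0,\Gamma))$. Let $J$ be as in Proposition~\ref{prop:compare}; we may assume $J>0$. Define the symmetric matrix $M$ and the weights $a_i$ by
\[
M\coloneqq(\Gamma-I)(\Gamma+I)^{-1},\qquad a_i\coloneqq\sqrt{(M(I+\Gamma)M)_{ii}}.
\]
Then $\sum_ia_i^2=\tr(M(\Gamma-I))=J$. Take $(X,Y)$ from Lemma~\ref{lem:transport} with $Q=\N(0,\Gamma)$ and these weights. Put $u_i=\E|h(X_i)-h(Y_i)|$ and $w_i=\|X_i-Y_i\|_{L^2}$. By that lemma and Proposition~\ref{prop:compare}, $\sum_iw_i^2\leq\frac83\Phi([d])\leq4J$. Hence, by the lemma and the Cauchy--Schwarz inequality,
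\begin{equation}\label{twobounds}
\sum_ia_iw_i\leq2J,\qquad\sum_ia_iu_i\leq2\sqrt{\pi J}\,|p|+\varepsilon.
\end{equation}

Let $\zeta=M(X+Y)$. Since $M$ is symmetric,
\begin{equation}\label{moments}
J=\E\,Y\tp MY-\E\,X\tp MX=\sum_i\E(Y_i-X_i)\zeta_i.
\end{equation}
The variable $\zeta_i$ is a sum of two centered Gaussian variables, possibly dependent, whose variances add up to $a_i^2$. So $\|\zeta_i\|_{L^4}\leq3^{1/4}\sqrt2\,a_i$. Both $X_i$ and $Y_i$ are standard normal, so $\E e^{(X_i^2+Y_i^2)/8}\leq\E e^{X_i^2/4}=\sqrt2$. Write $|Y_i-X_i|=|Y_i-X_i|^{5/6}|Y_i-X_i|^{1/6}$ and bound the last factor by~\eqref{h1}. H\"older's inequality with exponents $12/5,6,6,4$ gives
\[
\E|(Y_i-X_i)\zeta_i|\leq w_i^{5/6}\cdot u_i^{1/6}\cdot2^{1/12}\cdot3^{1/4}\sqrt2\,a_i.
\]
Insert this in~\eqref{moments} and apply H\"older's inequality to the sum:
\[
J\leq3^{1/4}2^{7/12}\Big(\sum_ia_iw_i\Big)^{5/6}\Big(\sum_ia_iu_i\Big)^{1/6}.
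\]
Raising to the sixth power, using~\eqref{twobounds} and letting $\varepsilon\to0$, we find $J\leq768\sqrt6\cdot2\sqrt{\pi J}\,|p|$. Thus $\sqrt J\leq6700|p|$, and $\Phi([d])\leq3J/2\leq10^8|p|^2$.

Conversely, let $p$ be admissible. The feasible set is closed, so we may assume that all $p_i$ are positive. Suppose $40p$ is not feasible. Then there are a vector $a$ and a number $\beta$ such that $40\,a\tp p<\beta\leq a\tp p'$ for all feasible $p'$. Increasing a coordinate preserves feasibility, so $a\geq0$. Increasing each $a_i$ slightly preserves both inequalities, so we may take all $a_i$ positive. But Lemma~\ref{lem:order} and Proposition~\ref{prop:marton} give a feasible $p'$ with $a\tp p'\leq40\,a\tp p$, a contradiction.
\end{proof}

\section{The unit-variance case: proof of Theorem~\ref{thm:main}}\label{sec:main}

By Theorem~\ref{thm:feasible}, it is enough to show that the least value of $\|p\|_q$ over admissible $p$ lies between $\|\rho\|_q/2$ and $\|\rho\|_q$. The argument is in the style of the greedy analysis for submodular covering~\cite{Wolsey}.

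Let $W\sim\N(0,\Gamma)$. For $i\in S$, Cramer's rule gives
\begin{equation}\label{increment}
\Phi(S)-\Phi(S\setminus\{i\})=\log\big((\Gamma_S)^{-1}\big)_{ii}=-\log\Var(W_i\mid W_{S\setminus\{i\}}).
\end{equation}
Conditioning on more coordinates cannot increase the variance, so this increment is nondecreasing in $S$. For $S=S_k$, its largest value over $i$ is $\rho_k^2=\Phi(S_k)-\Phi(S_{k+1})$. It follows that $\rho_1\geq\dots\geq\rho_d=0$ and $\Phi(S_k)=\sum_{j\geq k}\rho_j^2$.

For the upper bound, set $p_{i_k}=\rho_k$. This vector is admissible, because for every $S$,
\[
\Phi(S)=\sum_{k:\,i_k\in S}\big(\Phi(S\cap S_k)-\Phi(S\cap S_{k+1})\big)\leq\sum_{k:\,i_k\in S}\rho_k^2.
\]

For the lower bound, let $p$ be any admissible vector. If $q=2$, then $\|\rho\|_2^2=\Phi([d])\leq\|p\|_2^2$. So let $q<2$. Fix $\tau>0$, let $k$ be the first index with $\rho_k^2\leq\tau$, and let $T=\{i\in S_k:p_i^2>\tau\}$. Delete the elements of $T$ from $S_k$ one at a time. By the monotonicity of~\eqref{increment}, each deletion lowers $\Phi$ by at most $\rho_k^2\leq\tau$. Therefore
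\[
\sum_{j:\,\rho_j^2\leq\tau}\rho_j^2=\Phi(S_k)\leq\tau|T|+\Phi(S_k\setminus T)\leq\sum_i\min\{p_i^2,\tau\}.
\]
Multiplying by $(1-q/2)\tau^{q/2-2}$ and integrating over $\tau>0$ gives $\sum_j\rho_j^q\leq(2/q)\sum_ip_i^q$. Hence $\|\rho\|_q\leq2\|p\|_q$. \qed

\section{The stationary case: proof of Theorem~\ref{thm:stationary}}\label{sec:stationary}

Restricting a coupling to two consecutive blocks shows that $D_1(\N(0,I),\N(0,R_n))$ is superadditive in $n$. So the limit $\bar d$ exists and is also a supremum. Put $w=\|\sqrt f-1\|_{L^2}$.

For the upper bound, let $X$ be white noise, and let $Y$ be its image under the linear filter with transfer function $\sqrt f$. Then $Y$ has spectral density $f$, and $\E(X_i-Y_i)^2=w^2$ for all $i$. For $S\subseteq[n]$ and $R=R_n$, the estimates of Section~\ref{sec:prelim} give
\[
\Phi(S)\leq\|R_S^{1/2}-I\|_F^2\leq\E|X_S-Y_S|^2=|S|w^2.
\]
Thus $(w,\dots,w)$ is admissible, and $\bar d\leq40w$ by Theorem~\ref{thm:feasible}.

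For the lower bound, take an optimal coupling of $N\geq n$ coordinates and restrict it to a uniformly random window of length $n$. Each coordinate of the resulting coupling disagrees with probability at most $N\bar d/(N-n+1)$. Letting $N\to\infty$, we see that $(\bar d,\dots,\bar d)$ is feasible in dimension $n$. By Theorem~\ref{thm:feasible} and Proposition~\ref{prop:compare},
\begin{equation}\label{toeplitz}
2-\frac2n\tr R_n^{1/2}=\frac1n\|R_n^{1/2}-I\|_F^2\leq12\cdot10^8\,\bar d^{\,2}.
\end{equation}
Write $R_n=A_n+B_n$, where $A_n$ and $B_n$ are the Toeplitz matrices of $\min\{f,m\}$ and $(f-m)_+$. The triangle inequality for the trace norm of the block matrix $(A_n^{1/2}\ \ B_n^{1/2})$ gives $\tr R_n^{1/2}\leq\tr A_n^{1/2}+\tr B_n^{1/2}$. Szeg\H o's theorem for bounded symbols~\cite[Chapter~5]{GS} gives $n^{-1}\tr A_n^{1/2}\to\int\sqrt{\min\{f,m\}}$, while $n^{-1}\tr B_n^{1/2}\leq(\int(f-m)_+)^{1/2}$ by the Cauchy--Schwarz inequality. Letting $m\to\infty$, we get $\limsup_nn^{-1}\tr R_n^{1/2}\leq\int\sqrt f$. Now~\eqref{toeplitz} yields $w^2=2-2\int\sqrt f\leq12\cdot10^8\,\bar d^{\,2}$, so $w\leq40000\,\bar d$. \qed

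\section{The general case: proof of Theorem~\ref{thm:general}}\label{sec:general}

For (i), let $Q'$ be the product of the marginals of $Q$. Coupling the coordinates independently gives $D_q(P,Q')\leq\|t\|_q$, and standardizing them gives $D_q(Q',Q)=D_q(\N(0,I),\N(0,R))$. The upper bound is now the triangle inequality. Every feasible vector for $(P,Q)$ dominates $t$, so $\|t\|_q\leq D_q(P,Q)$. Consequently $D_q(Q',Q)\leq\|t\|_q+D_q(P,Q)\leq2D_q(P,Q)$, and the lower bound follows by adding these two estimates.

For (ii), put $E=\Sigma_2-\Sigma_1$. Adding independent $\N(0,I-\Sigma_1)$ noise to a coupling of $\N(0,\Sigma_1)$ and $\N(0,\Sigma_2)$ proves the lower bound. For the upper bound, let $C_j=\Sigma_1+jE/\kappa$, and note that $C_j\succeq I/\kappa$ for $0\leq j\leq\kappa$. Take an optimal coupling of $\N(0,I)$ and $\N(0,I+E)$, divide both vectors by $\sqrt\kappa$, and add independent $\N(0,C_j-I/\kappa)$ noise. This shows $D_q(\N(0,C_j),\N(0,C_{j+1}))\leq\Delta$. Now sum over $j=0,\dots,\kappa-1$.

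For (iii), we use a theorem of Arora, Babai, Stern and Sweedyk~\cite{ABSS}: given a rational system $Az=b$ of $d$ linear equations, it is NP-hard to approximate, within any constant factor, the least number $m$ of equations violated by a vector $z$. Consistency can be tested in polynomial time, so we may assume $m\geq1$, that is, $b\notin\range(A)$. By Cramer's rule, we can compute an integer $K$ of polynomial length such that some optimal $z$ has $|z|\leq K$. Put
\[
L=dK,\qquad\Sigma_1=L^2AA\tp,\qquad\Sigma_2=\Sigma_1+bb\tp.
\]
In any coupling of $\N(0,\Sigma_1)$ and $\N(0,\Sigma_2)$, almost surely $X\in\range(A)$ and $Y\in\xi b+\range(A)$ for some $\xi\neq0$. So $Y-X$ is a nonzero multiple of $b-Az'$ for some $z'$, and $D_1\geq m$.

Conversely, let $\xi\sim\N(0,1)$ and $g\sim\N(0,I)$ be independent, and let
\[
Y=LAg+\xi b=LA(g+\xi z/L)+\xi(b-Az).
\]
Given $\xi$, Pinsker's inequality lets us couple $g+\xi z/L$ with a standard Gaussian vector $g'$ so that they differ with probability at most $|\xi||z|/(2L)\leq|\xi|/(2d)$. When they agree, $X=LAg'$ differs from $Y$ in at most $m$ coordinates. Hence $m\leq D_1\leq m+1/2\leq2m$, and a constant-factor approximation of $D_1$ would give one of $m$. \qed

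\end{document}
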